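# Dimensionality Reduction with Dynamic Weights: Sharp Degree Thresholds for Polynomial Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimensionality reduction with dynamic weights, a vector $x\in\mathbb R^d$ is compressed by a random linear map, and its weighted Euclidean norm must be estimated for weights that arrive later. Moretti, Pellizzoni and Silvestri gave a quadratic estimator that works in dimension of order $\sqrt d$ for near-uniform vectors and weights in $[1,2]$. We study how much is gained by raising the degree.

We consider schemes with relative error $\varepsilon$ and failure probability $\delta$ for every fixed $x$ and $w\in[1,2]^d$. The estimate is the $(2/D)$-th power of the Euclidean norm of a degree-$D$ polynomial map of the sketch. Fix $\varepsilon\le 1/2$, a non-integer $\tau>0$ and a sufficiently small $\delta$, and allow degree up to $\tau\ln(1/\delta)/\ln\frac{1+\varepsilon}{1-\varepsilon}$. We prove that the optimal dimension is $\Theta(d^{1/\max\{2,\lfloor\tau\rfloor\}})$ as $d\to\infty$, with constants depending on $\delta$ and $\tau$. The lower bound rests on an inequality for the diagonal terms of random polynomials, and the construction uses two layers of stable random variables.

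## 1 Introduction

The *weighted Euclidean norm* of $x\in\mathbb R^d$ with weights $w$ is $\|x\|_w=(\sum_i w_i^2x_i^2)^{1/2}$. When $w$ is known in advance, the Johnson–Lindenstrauss (JL) lemma [12] applies after rescaling the coordinates. Moretti, Pellizzoni and Silvestri [18] studied *dynamic weights*: a linear sketch $Ax$ is computed first, and $w$ is revealed afterwards. By linearity, estimates of norms also give estimates of distances.

Their estimator is a quadratic polynomial in the real and imaginary parts of a complex sketch. Consider the basic case $w\in[1,2]^d$. Their general theorem then requires dimension of order $d$. Their block construction reaches order $\sqrt d$ when the mass of $x$ is spread evenly over the blocks. They also suggest estimators of higher degree, with weighted $L_p$ norms in mind.

Polynomial estimators need no comparisons, and they turn a weighted least-squares objective into a polynomial objective. Estimators that do use comparisons achieve dimension polylogarithmic in $d$ (Section 1.2). We ask how large the degree must be before a polynomial estimator improves on $\sqrt d$, and how the dimension decreases after that.

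**Definition.** An *$(\varepsilon,\delta)$-scheme of degree $D$ and dimension $k$* consists of a random matrix $A\in\mathbb R^{k\times d}$ and, for every $w\in[1,2]^d$, a random polynomial map $\Phi_w:\mathbb R^k\to\mathbb R^m$ of degree at most $D$. The estimate $\rho=\|\Phi_w(Ax)\|_2^{2/D}$ must satisfy
$$\Pr\big[(1-\varepsilon)\|x\|_w^2\le\rho\le(1+\varepsilon)\|x\|_w^2\big]\ge1-\delta$$
for every fixed $x\in\mathbb R^d$ and $w\in[1,2]^d$. The matrix does not depend on $w$. The coefficients of $\Phi_w$ may depend arbitrarily on $A$ and $w$, and $m$ is unrestricted. The scheme is *scalar* if $m=1$.

Degree one is the usual JL estimator after a linear post-processing. The estimator of [18] is scalar and has degree two, with $\mathbb C^k$ read as $\mathbb R^{2k}$.

### 1.1 Our results

The natural unit for the degree turns out to be
$$D_0=\frac{\ln(1/\delta)}{\ln\frac{1+\varepsilon}{1-\varepsilon}},$$
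which is close to $\ln(1/\delta)/(2\varepsilon)$ for small $\varepsilon$. Our main result is a lower bound.

**Theorem 1.1.** *For every $\eta\in(0,1/2]$ there is a constant $C$ such that the following holds whenever $0<\varepsilon\le1/2$, $0<\delta\le\varepsilon^C$ and $q\ge2$ is an integer. Every $(\varepsilon,\delta)$-scheme of degree $D\le(1-\eta)(q+1)D_0$ has dimension $k$ satisfying*
$$(k+1)^q\ge\delta^{10}d .$$

It is matched by a construction.

**Theorem 1.2.** *For every $\eta\in(0,1/2]$ there is a constant $C$ such that the following holds whenever $0<\varepsilon\le1/2$, $0<\delta\le\varepsilon^C$ and $q\ge2$ is an integer. There is an $(\varepsilon,\delta)$-scheme of degree at most $(1+\eta)qD_0$ and dimension*
$$k\le q^3\delta^{-C}d^{1/q}.$$
*For even $q$ it can be taken scalar, and for $q=2$ degree two suffices.*

Choosing $\eta$ small gives the exact order of growth in $d$.

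**Corollary 1.3.** *Fix $\varepsilon\in(0,1/2]$ and a non-integer $\tau>0$. For every sufficiently small fixed $\delta$, the least dimension of an $(\varepsilon,\delta)$-scheme of degree at most $\tau D_0$ is*
$$\Theta\big(d^{1/\max\{2,\lfloor\tau\rfloor\}}\big)\qquad\text{as }d\to\infty,$$
*with constants depending on $\delta$ and $\tau$.*

In this regime, raising the degree from $2$ to almost $3D_0$ leaves the order $\sqrt d$ unchanged. The order drops to $d^{1/3}$ near $3D_0$, to $d^{1/4}$ near $4D_0$, and so on.

The reason is as follows. If $k^q\ll d$, an estimator can recognize the weight of a coordinate only through monomials in which that coordinate has exponent above $q$. If such monomials matter for vectors with many small entries, they are occasionally enormous for other vectors. The next theorem makes this second statement precise.

Call a random homogeneous polynomial $f$ of degree $r$ on $\mathbb R^M$ *$(K,\delta)$-bounded* if $\Pr[|f(z)|>K\|z\|_2^r]\le\delta$ for every fixed $z$. Let $f^{\ge b}$ be the sum of the monomials of $f$ in which some variable has exponent at least $b$.

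**Theorem 1.4.** *Let $b\ge3$ and $\ell\ge1$ be integers, $\kappa=2^{-\ell}$ and $M=\kappa^{-3}$. If $f$ is $(K,\delta)$-bounded of degree $r$ on $\mathbb R^M$, then*
$$\Pr\Big[\big|f^{\ge b}(M^{-1/2}\mathbf 1)\big|>c_rK\kappa^{b/2}\Big]\le c_r\,\ell\,\delta/\kappa,$$
*where $\mathbf 1$ is the all-ones vector and $c_r$ depends only on $r$.*

### 1.2 Related work

The closest works are [18] and the multilinear JL transform of Kaski, Mannila and Matakos [14]. Both give estimators of the weighted norm that are quadratic in the sketch of $x$. Compression to size about $\sqrt d$ for a quadratic form specified later also appears in Gosset and Smolin [9]. The case $q=2$ of Theorem 1.2 is a routine calculation of this kind, included for completeness. We know of no earlier trade-off between degree and dimension for dynamic weights.

With unrestricted estimators, one can draw indices with probability proportional to $x_i^2$ from a linear sketch [1, 11], average their squared weights, and multiply by an estimate of $\|x\|_2^2$. For fixed $\varepsilon$ and $\delta$ this takes polylogarithmic dimension. Braverman, Krauthgamer and Yang [4] give related bounds for norms of coordinate subsets. These estimators use medians and maxima, so Theorem 1.1 does not apply to them.

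Our construction combines CountSketch [5], heavy-tailed rescaling [1] and stable sketches [10]. Its last step imitates the fractional-power estimator of Li and Hastie [17] by a random polynomial. It replaces the geometric mean [16], whose error with $s$ factors is of order $s^{-1/2}$, and has error of order $s^{-1}$.

The lower bound uses Lindeberg replacement with local Taylor expansions, as in work on low-degree polynomials [13, 19]. The use of VC dimension is familiar from one-way communication [15]. Deriving conditions on a kernel from boundedness in probability is in the spirit of Giné and Zinn [8].

### 1.3 Outline of the paper

Section 2 collects standard tools, with short proofs deferred to the appendix. Section 3 proves Theorem 1.4. Section 4 proves Theorems 1.1 and 1.2, and Section 5 lists open questions.

## 2 Preliminaries

We write $\odot$ for the entrywise product and $e_i$ for the standard basis vectors. We put $\lambda=\ln(1/\delta)$ and $\Gamma=\frac{1+\varepsilon}{1-\varepsilon}$. For $\varepsilon\le1/2$ we have $2\varepsilon\le\ln\Gamma\le\ln3$.

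### 2.1 Polynomials

**Lemma 2.1** (Remez and V. Markov; see [3, 21]). *Let $\varphi(t)=\sum_r\varphi_rt^r$ be a real polynomial of degree at most $D$, and let $I=[-t_0,t_0]$.*

1. *If $|\varphi|\le K$ on $I$ outside a set of measure at most $\theta|I|$, where $\theta\le1/4$, then $\sup_I|\varphi|\le K\big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\big)^D\le Ke^{4D\sqrt\theta}$.*
2. *For every $r$, $|\varphi_r|\le\frac{(D/t_0)^r}{r!}\sup_I|\varphi|$.*

**Lemma 2.2.** *Take $d'$ pairs of points in $\mathbb R^k$. Independently in each pair, call a uniformly random member $a_i^+$ and the other $a_i^-$. Then*
$$\mathbb E\sup_f\Big|\frac1{d'}\sum_{i=1}^{d'}\big(\mathbb 1[f(a_i^+)>0]-\mathbb 1[f(a_i^-)>0]\big)\Big|\le c\sqrt{(k+1)^q/d'},$$
*where $f$ ranges over polynomials of degree at most $q$ and $c$ is absolute.*

### 2.2 Rademacher chaos

**Lemma 2.3.** *If $G$ is a polynomial of degree at most $r$ in independent uniform signs, then $\Pr[|G|\ge\frac12(\mathbb EG^2)^{1/2}]\ge9^{-r}/2$.*

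### 2.3 Positive stable variables

For $0<\alpha<1$, a *positive $\alpha$-stable* variable $S$ satisfies $\mathbb Ee^{-tS}=e^{-t^\alpha}$ for $t\ge0$ [7]. If $S_i$ are independent copies and $u_i\ge0$, then
$$\sum_iu_iS_i\ \overset{d}{=}\ \Big(\sum_iu_i^\alpha\Big)^{1/\alpha}S.\tag{1}$$

**Lemma 2.4.** *Let $Z=S^\alpha$. For $u>0$ and $0<\beta<1$,*
$$\Pr[Z\ge u]\le2/u,\qquad\Pr[Z\le u]\le e^{1-1/u},\qquad\tfrac14\le\mathbb EZ^\beta\le\tfrac2{1-\beta}.$$

We also use the von Bahr–Esseen inequality [2]: independent centered variables satisfy $\mathbb E|\sum_jX_j|^r\le2\sum_j\mathbb E|X_j|^r$ for $1\le r\le2$.

### 2.4 CountSketch

A CountSketch of $u\in\mathbb R^d$ with $k$ buckets uses a fully random map $H:[d]\to[k]$ and independent signs $\sigma_i$. It stores the $k$ sums $\sum_{j:H(j)=h}\sigma_ju_j$. The estimate $\hat u_i=\sigma_i\sum_{j:H(j)=H(i)}\sigma_ju_j$ is linear in the sketch.

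**Lemma 2.5.** *We have $\mathbb E\hat u_i=u_i$ and $\mathbb E\hat u_i^2\le u_i^2+\|u\|_2^2/k$. For $i\ne j$, $\mathbb E\hat u_i\hat u_j=(1+1/k)u_iu_j$.*

## 3 Diagonal terms of random polynomials

In this section $\kappa=2^{-\ell}$ and $M=\kappa^{-3}$. Constants in $O(\cdot)$ depend only on the degree.

### 3.1 Traces of multilinear forms

A random $r$-linear form $L$ on $\mathbb R^M$ is *$(K,\delta)$-bounded* if
$$\Pr\Big[|L(v_1,\dots,v_r)|>K\prod_i\|v_i\|_2\Big]\le\delta$$
for all fixed $v_1,\dots,v_r$. Define $\operatorname{tr}L=M^{-r/2}\sum_jL(e_j,\dots,e_j)$.

**Lemma 3.1.** *If $L$ is $(K,\delta)$-bounded, then $\Pr[|\operatorname{tr}L|>2K]=O(\delta)$.*

*Proof.* Let $\sigma^1,\dots,\sigma^{r-1}$ be independent uniform sign vectors. Put $\sigma^r=\sigma^1\odot\dots\odot\sigma^{r-1}$, which is $\mathbf 1$ if $r=1$, and let $G=M^{-r/2}L(\sigma^1,\dots,\sigma^r)$. By hypothesis, $\Pr[|G|>K]\le\delta$.

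Given $L$, the variable $G$ has degree at most $2r$ in the signs and has mean $\operatorname{tr}L$. If $|\operatorname{tr}L|>2K$, Lemma 2.3 gives $|G|>K$ with conditional probability at least $9^{-2r}/2$. The claim follows. ∎

From degree three on, the trace is usually much smaller.

**Lemma 3.2.** *If $L$ is $(K,\delta)$-bounded and $r\ge3$, then*
$$\Pr[|\operatorname{tr}L|>16K\kappa^{r/2}]=O(\ell\delta/\kappa).$$

*Proof.* Put $y_j=(|L(e_j,\dots,e_j)|/2K)^{2/r}$. Fix an integer $u\ge1$ and a set $J\subseteq[M]$ with $1\le|J|\le u$. Evaluate $L$ on $r$ independent sign vectors supported on $J$, and call the result $G$. Then $\Pr[|G|>Ku^{r/2}]\le\delta$.

Given $L$, orthogonality of the sign monomials shows that $\mathbb EG^2\ge L(e_j,\dots,e_j)^2$ for each $j\in J$. Hence Lemma 2.3 gives
$$\Pr\Big[\max_{j\in J}y_j>u\Big]=O(\delta).\tag{2}$$

Let $n_u=|\{j:y_j>u\}|$, and form $J$ from $u$ independent uniform indices. If $n_u\ge\kappa M/u$, then $J$ contains an index with $y_j>u$ with probability at least $1-e^{-\kappa}\ge\kappa/2$. Averaging (2) over $J$ yields
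$$\Pr[n_u\ge\kappa M/u]=O(\delta/\kappa).$$

Take a union bound over the $2\ell+1$ values $u=1,2,4,\dots,\kappa M$. Except with probability $O(\ell\delta/\kappa)$, all of them satisfy $n_u<\kappa M/u$. In particular, no $y_j$ exceeds $\kappa M$. Grouping the $y_j$ dyadically,
$$\frac{|\operatorname{tr}L|}{2K}\le\sum_j\Big(\frac{y_j}M\Big)^{r/2}\le M^{1-r/2}+2\kappa\sum_{u=1,2,4,\dots,\kappa M/2}\Big(\frac{2u}M\Big)^{r/2-1}.$$
Since $r\ge3$, the first term is $\kappa^{3r/2-3}\le\kappa^{r/2}$. The second is at most $2\kappa^{r/2}/(1-2^{-1/2})<7\kappa^{r/2}$. ∎

### 3.2 Proof of Theorem 1.4

Assume $r\ge b$, since otherwise $f^{\ge b}=0$. The symmetric multilinear form of $f$ is
$$L(v_1,\dots,v_r)=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,f\Big(\sum_i\sigma_iv_i\Big).$$
Applying this to unit vectors shows that $L$ is $(O(K),O(\delta))$-bounded.

The value $f^{\ge b}(M^{-1/2}\mathbf 1)$ is the sum of $M^{-r/2}L(e_{j_1},\dots,e_{j_r})$ over the tuples $(j_1,\dots,j_r)$ that are constant on some $b$-subset of $[r]$. Apply inclusion–exclusion over these subsets. The value becomes a signed sum of $O(1)$ terms
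$$L_\pi=M^{-r/2}\sum_{j\text{ constant on each part of }\pi}L(e_{j_1},\dots,e_{j_r}),$$
where each $\pi$ is a partition of $[r]$ with a part of size at least $b$.

We compute $L_\pi$ by taking the trace over one part at a time, leaving a part of size at least $b$ for last. At each earlier step, fix the remaining arguments and apply Lemma 3.1. This shows that the resulting form in the remaining arguments is again $(O(K),O(\delta))$-bounded.

At the last step, Lemma 3.2 gives $|L_\pi|=O(K\kappa^{b/2})$ except with probability $O(\ell\delta/\kappa)$. A union bound over the partitions finishes the proof. ∎

## 4 Polynomial dimensionality reduction

Throughout this section $\zeta=\eta/20$, and constants in $O(\cdot)$ depend only on $\eta$. The hypothesis $\delta\le\varepsilon^C$ gives $\delta\le2^{-C}$ and $1/\varepsilon\le\delta^{-1/C}$. We take $C$ large enough that each of the finitely many factors $O((\lambda/\varepsilon)^2)$ below is at most $\delta^{-\zeta/4}$.

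### 4.1 Local behavior of an estimator

Fix a scheme as in Theorem 1.1. Put $b=q+1$ and $\tau=D/D_0$, so that
$$\Gamma^{D}=\delta^{-\tau},\qquad\tau\le(1-20\zeta)b.$$
Replacing $\Phi_w$ by its $j$-th tensor power and $D$ by $jD$ leaves the estimate unchanged. Taking the largest admissible $j$, we may assume that $\tau\ge(1-\eta)b/2\ge3/4$.

Divide $\Phi_w$ by $(1+\varepsilon)^{D/2}$. With probability at least $1-\delta$ we then have
$$\delta^{\tau/2}\|x\|_w^D\le\|\Phi_w(Ax)\|_2\le\|x\|_w^D.$$
Let $g$ be an independent standard Gaussian vector, and define the scalar polynomial $P_w=\langle g,\Phi_w\rangle/\lambda$. Put $\omega=\Gamma^{(1+\zeta)/2}$, which lies in $(1,2)$. For fixed $x$ and $w$,
$$\Pr\big[|P_w(Ax)|>\|x\|_w^D\big]\le2\delta,\tag{3}$$
$$\Pr\big[|P_w(Ax)|>2\big]\ge0.9\quad\text{if }\|x\|_w=\omega.\tag{4}$$
Here (3) follows from the Gaussian tail bound. For (4), with probability at least $1-\delta$ the conditional standard deviation of $P_w(Ax)$ is at least $\delta^{-\zeta\tau/2}/\lambda\ge100$.

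Write $P_w(y+z)=\sum_rP_{w,r}(y;z)$, where $P_{w,r}$ is homogeneous of degree $r$ in $z$. Put
$$B=\delta^{-(1-16\zeta)b/2}.$$

**Lemma 4.1.** *Fix $w$, $v$ and $x$ with $\|x\|_w\le\omega$. With probability at least $1-\delta^{1-\zeta}$,*
$$|P_{w,r}(Ax;Av)|\le B\,\delta^{-\zeta r}\|v\|_2^r\qquad\text{for all }r\ge1.$$

*Proof.* We may assume $\|v\|_2=1$. Let $\varphi(t)=P_w(A(x+tv))$ and $t_0=\zeta\varepsilon/2$. For $|t|\le t_0$,
$$\|x+tv\|_w\le\omega+\zeta\varepsilon\le\Gamma^{(1+2\zeta)/2}.$$
Put $\theta=(\zeta\varepsilon/4)^2$. By (3), Fubini's theorem and Markov's inequality, with probability at least $1-2\delta/\theta\ge1-\delta^{1-\zeta}$ we have $|\varphi|\le\delta^{-(1+2\zeta)\tau/2}$ on all but a $\theta$ fraction of $[-t_0,t_0]$.

On this event we apply Lemma 2.1. Since $e^{4D\sqrt\theta}\le\Gamma^{\zeta D/2}$,
$$\sup_{|t|\le t_0}|\varphi(t)|\le\delta^{-(1+3\zeta)\tau/2}\le\delta^{-(1-17\zeta)b/2}.$$
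Also $D/t_0\le b\lambda/(\zeta\varepsilon^2)\le b\delta^{-\zeta}$, and $b^r/r!\le e^b\le\delta^{-\zeta b/2}$. The coefficient bound in Lemma 2.1 gives the claim. ∎

The hard vectors will have $n$ blocks of $M$ nonzero entries, each equal to $t=(nM)^{-1/2}$. We expand the estimator in one block at a time, up to total degree $R$. The parameters depend on the size of $b$.

- If $b\ge1/\zeta$, take $n=\lceil\delta^{2\zeta-1}\rceil$, $M=1$ and $R=q$.
- If $b<1/\zeta$, take $n=\lceil\delta^{-4\zeta}\rceil$, $R=\lceil b/\zeta\rceil$ and $M=\kappa^{-3}$, where $\kappa=2^{-\ell}\in[\delta^{1-6\zeta},2\delta^{1-6\zeta})$.

In both cases $nM\le\delta^{-3}$. For vector variables $a_1,\dots,a_M\in\mathbb R^k$, expand $P_w(Ax+t\sum_ja_j)$ into monomials. Keep those that have total degree at most $R$ and degree at most $q$ in each $a_j$. Call the result $F_{w,x}(a_1,\dots,a_M)$.

**Lemma 4.2.** *Fix $w$, a vector $x$ with $\|x\|_w\le\omega$, and distinct indices $i_1,\dots,i_M$. Let $v=t\sum_je_{i_j}$. Except with probability $1/(100n)$,*
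$$\big|P_w(A(x+v))-F_{w,x}(Ae_{i_1},\dots,Ae_{i_M})\big|\le\frac1{2n}.$$

*Proof.* Note that $\|v\|_2=n^{-1/2}$.

Suppose first that $b\ge1/\zeta$. The omitted terms are those of total degree at least $b$. By Lemma 4.1, their sum has absolute value at most
$$\sum_{r\ge b}B\delta^{(1/2-2\zeta)r}\le2\delta^{6\zeta b}\le2\delta^6\le\frac1{2n},$$
except with probability $\delta^{1-\zeta}\le1/(100n)$.

Now suppose that $b<1/\zeta$. Then $R=O(1)$ and $\delta^{-\zeta}n^{-1/2}\le\delta^\zeta$. Except with probability $\delta^{1-\zeta}$, the terms of total degree above $R$ contribute at most $2B\delta^{b}\le2\delta^{b/2}$.

For $1\le r\le R$, Lemma 4.1 shows that
$$f_r(z)=P_{w,r}\Big(Ax;\ n^{-1/2}\sum_jz_jAe_{i_j}\Big)$$
is $(B,\delta^{1-\zeta})$-bounded. The omitted terms of total degree $r$ sum to exactly $f_r^{\ge b}(M^{-1/2}\mathbf 1)$. By Theorem 1.4, these degrees together contribute
$$O(B\kappa^{b/2})=O(\delta^{5\zeta b}),$$
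except with probability $O(\ell\delta^{1-\zeta}/\kappa)=O(\lambda\delta^{5\zeta})$. Since $1/n\ge\delta^{4\zeta}/2$, both the total error and the total failure probability are within the stated bounds. ∎

### 4.2 Proof of Theorem 1.1

Assume $d>\delta^{-10}$, since otherwise there is nothing to prove.

**The hard instance.** Form $nM$ disjoint groups of coordinates, each consisting of
$$d'=\lfloor d/(2nM)\rfloor\ge d/(4nM)$$
pairs. Arrange the groups in $n$ blocks of $M$. In each pair, give a uniformly random coordinate weight $\omega$ and call it *heavy*. Give the other weight $1$ and call it *light*. Leftover coordinates get weight $1$.

For $0\le h\le n$, define $x^{(h)}$ by placing the value $t$ on one coordinate of each group. This coordinate is a uniform heavy one in the first $h$ blocks, and a uniform light one in the other blocks. The choices are independent across groups, and the whole instance is independent of the scheme. Put
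$$\pi_h=\Pr\big[|P_w(Ax^{(h)})|>1+h/n\big].$$
We have $\|x^{(0)}\|_w=1$ and $\|x^{(n)}\|_w=\omega$. Hence $\pi_0\le2\delta$ and $\pi_n\ge0.9$ by (3) and (4).

**Replacing one block.** Couple $x^{(h-1)}$ and $x^{(h)}$ so that they agree outside block $h$. Their common part $x$ satisfies $\|x\|_w\le\omega$. Let $F^-$ and $F^+$ be the values of $F_{w,x}$ on the columns of $A$ selected in block $h$ by $x^{(h-1)}$ and $x^{(h)}$, respectively. With $T=1+(h-\frac12)/n$, two applications of Lemma 4.2 give
$$\pi_h-\pi_{h-1}\le\Pr[|F^+|>T]-\Pr[|F^-|>T]+\frac{0.02}n.$$

Condition on the scheme and on $g$, $w$ and $x$. Replace the $M$ light columns by heavy ones, one group at a time. With the other columns fixed, $F_{w,x}$ has degree at most $q$ in the column being replaced. The event $|F_{w,x}|>T$ is therefore a disjoint union of two events of the form $f>0$ with $\deg f\le q$.

One replacement thus changes its probability by at most twice the supremum in Lemma 2.2, taken for the columns of that group. This supremum covers all polynomials, so the dependence of $F_{w,x}$ on $w$ does not matter. Since $w$ is independent of $A$, Lemma 2.2 bounds its expectation, and
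$$\pi_h-\pi_{h-1}\le2cM\sqrt{(k+1)^q/d'}+\frac{0.02}n.$$

**Summing.** Adding over $h$ gives $2cnM\sqrt{(k+1)^q/d'}\ge1/2$. Therefore
$$(k+1)^q\ge\frac{d}{64c^2(nM)^3}\ge\delta^{10}d.\qquad∎$$

### 4.3 Proof of Theorem 1.2

All the estimators below vanish at $x=0$, so we assume $x\ne0$.

**The case $q=2$.** Take two independent CountSketches of $x$ with $k_0$ buckets, and let $\Phi_w=\sum_iw_i^2\hat x_i^{(1)}\hat x_i^{(2)}$. By Lemma 2.5, its mean is $\|x\|_w^2$ and its variance is at most
$$\sum_iw_i^4\Big(\frac{2x_i^2\|x\|_2^2}{k_0}+\frac{\|x\|_2^4}{k_0^2}\Big)+\frac3{k_0}\|x\|_w^4\le\Big(\frac{11}{k_0}+\frac{16d}{k_0^2}\Big)\|x\|_w^4.$$
By Chebyshev's inequality, $k_0=O(\varepsilon^{-2}\delta^{-1}+\varepsilon^{-1}\sqrt{d/\delta})$ suffices.

**The first layer.** Now let $q\ge3$. Put $p=1$ if $q$ is even and $p=2$ if $q$ is odd, and let $\alpha=2/(pq)<1$. Draw independent positive $\alpha$-stable variables $S_i$. Set
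$$Z_i=S_i^\alpha,\qquad y_i=Z_i^{q/2}(w_ix_i)^q,\qquad U=\sum_iy_i^p.$$
Since $pq$ is even, $U=\sum_iS_i|w_ix_i|^{pq}$. By (1),
$$U^\alpha\overset d=\|x\|_w^2\,Z_1.\tag{5}$$

To approximate $U$, put $\xi_i=Z_i^{1/2-1/(4q)}$ and store $q$ independent CountSketches of $u=\xi\odot x$ with $k_0$ buckets. This sketch is linear in $x$ and does not involve $w$. Define
$$\hat y_i=Z_i^{q/2}w_i^q\prod_{r=1}^q\frac{\hat u_i^{(r)}}{\xi_i},\qquad\hat U=\sum_i\hat y_i^{\,p}.$$
Each $\hat y_i$ has degree $q$ in the sketch.

**Lemma 4.3.** *Let $0<\gamma<1/7$ and $k_0\ge64q^2\gamma^{-7}d^{1/q}$. With probability at least $1-7\gamma$, we have $\hat U>0$ and $|\hat U^\alpha-U^\alpha|\le\gamma U^\alpha$.*

*Proof.* By Lemma 2.4, Markov's inequality and (5), with probability at least $1-3\gamma$,
$$\|u\|_2^2\le4q\|x\|_w^2/\gamma,\qquad\sum_iZ_i^{1/2}\le4d/\gamma,\qquad U^\alpha\ge\gamma\|x\|_w^2.\tag{6}$$
Condition on values $S_i$ satisfying (6). Put $\chi_i=Z_iw_i^2x_i^2$ and $\nu_i=4Z_i^{1/(2q)}\|u\|_2^2/k_0$. Lemma 2.5 gives $\mathbb E\hat y_i=y_i$ and
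$$\operatorname{Var}\hat y_i\le(\chi_i+\nu_i)^q-\chi_i^q\le2\gamma^3\chi_i^q+(2q\nu_i/\gamma^3)^q.$$
For the last step, distinguish whether or not $\nu_i\le\gamma^3\chi_i/q$.

We have $\sum_i\chi_i^q=\sum_iy_i^2\le U^{2/p}=(U^\alpha)^q$. Together with (6), this gives
$$\frac{\sum_i\operatorname{Var}\hat y_i}{U^{2/p}}\le2\gamma^3+\frac{4d}\gamma\Big(\frac{32q^2}{\gamma^5k_0}\Big)^q\le3\gamma^3.$$

If $p=2$, then $|\hat U^{1/2}-U^{1/2}|\le\|\hat y-y\|_2$. If $p=1$, then all $y_i\ge0$, and Lemma 2.5 bounds the sum of the off-diagonal covariances by $((1+1/k_0)^q-1)U^2\le\gamma^3U^2$. In both cases,
$$\mathbb E(\hat U^{1/p}-U^{1/p})^2\le4\gamma^3U^{2/p}.$$
So $\hat U^{1/p}/U^{1/p}\in[1-\gamma,1+\gamma]$ except with probability $4\gamma$. Raising this ratio to the power $2/q<1$ completes the proof. ∎

**The second layer.** Set
$$\beta=1-\zeta,\qquad N=\lceil\delta^{-4/\zeta}\rceil,\qquad\gamma=\frac\delta{28N},\qquad s=\lfloor(1+\eta)D_0\rfloor.$$
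Since $D_0\ge\lambda/\ln3$ is large, $s\ge(1+10\zeta)D_0$.

Store $N$ independent copies of the first layer, with the least $k_0$ allowed by Lemma 4.3. The total dimension is $Nqk_0\le q^3\delta^{-C}d^{1/q}$. Denote the quantities of copy $j$ by $U_j$, $\hat U_j$ and $\hat y^{(j)}$.

For every tuple $J=(j_1,\dots,j_s)\in[N]^s$, draw an independent positive $\alpha\beta$-stable variable $S_J$. Let
$$\Psi=\sum_{J\in[N]^s}S_J\,\hat U_{j_1}\cdots\hat U_{j_s}.$$
If $p=1$, take $\Phi_w=\Psi$. If $p=2$, let $\Phi_w$ be the concatenation of the vectors $\sqrt{S_J}\,\hat y^{(j_1)}\otimes\dots\otimes\hat y^{(j_s)}$, so that $\|\Phi_w\|_2^2=\Psi$. In both cases the degree is $D=qs\le(1+\eta)qD_0$ and the estimate is $\rho=|\Psi|^{\alpha/s}$.

Condition on the first layer, and suppose that all $\hat U_j>0$. Then (1) gives
$$\rho\overset d=\Big(\sum_{j=1}^N\hat U_j^{\alpha\beta}\Big)^{1/\beta}Z^{1/(\beta s)},\tag{7}$$
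where $Z$ is the variable of Lemma 2.4 for the index $\alpha\beta$. Each of the following three events fails with probability at most $\delta/4$.

1. The conclusion of Lemma 4.3 holds for every copy. This is a union bound.
2. With $\mu=\mathbb EZ_1^\beta\ge1/4$, the sum $\sum_jU_j^{\alpha\beta}$ lies within a factor $1\pm\delta$ of $N\mu\|x\|_w^{2\beta}$. Indeed, $\mathbb EZ_1^{\beta(1+\zeta)}\le2/\zeta^2$. By (5) and the von Bahr–Esseen inequality with exponent $1+\zeta$, the failure probability is $O(N^{-\zeta}\delta^{-2})=O(\delta^2)$.
3. The variable $Z$ lies in $[1/\ln(8e/\delta),\,16/\delta]$. This follows from Lemma 2.4. The ratio of the endpoints is at most $\delta^{-(1+\zeta)}$.

By (7), with probability at least $1-\delta$ the number $\ln(\rho/\|x\|_w^2)$ lies in a fixed interval that does not depend on $x$ or $w$. Its length is at most
$$\frac{(1+\zeta)\lambda}{\beta s}+5\delta\le\frac{1+\zeta}{(1-\zeta)(1+10\zeta)}\ln\Gamma+5\delta\le(1-\zeta)\ln\Gamma+5\delta\le\ln\Gamma.$$
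Multiplying $\Phi_w$ by a constant moves this interval into $[\ln(1-\varepsilon),\ln(1+\varepsilon)]$. ∎

### 4.4 Discussion of results

The constant $C$ does not depend on $q$, so the theorems also cover very small sketches. Take $\eta=1/2$, suppose that $1/\ln d\le\delta\le\varepsilon^C$, and fix $c'\ge C+5$. Apply the two theorems with suitable values of $q$ of order $\ln d/\ln\ln d$. For large $d$, the least degree that permits dimension $(\ln d)^{c'}$ is
$$\Theta\Big(\frac{\ln(1/\delta)}\varepsilon\cdot\frac{\ln d}{\ln\ln d}\Big).$$

The upper and lower bounds on $k$ differ by powers of $1/\delta$. They therefore identify the exponent of $d$ when $\delta=d^{-o(1)}$. For smaller $\delta$, Theorem 1.1 can still be applied with any larger admissible failure probability.

The lower bound concerns schemes that are correct for every vector. It makes no claim under the near-uniformity promise of [18]. The construction optimizes degree and dimension only: its second layer has $N^s$ terms, a very large number, although one independent of $d$.

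## 5 Discussion and Conclusions

For weights in $[1,2]$ and sufficiently small fixed failure probability, the order $\sqrt d$ obtained in [18] is attainable for all vectors. It is optimal among polynomial schemes until the degree approaches $3D_0$. Each further $D_0$ of degree lowers the exponent from $1/q$ to $1/(q+1)$.

Three questions remain open.

- For scalar schemes, our results give the exact exponent when $\tau<3$ or $\lfloor\tau\rfloor$ is even, with $\tau$ non-integer. When $q=\lfloor\tau\rfloor\ge3$ is odd, they only place it between $1/q$ and $1/(q-1)$.
- We do not determine the trade-off when $\delta$ is a constant such as $1/3$ and $\varepsilon\to0$, or when $1/\delta$ is polynomial in $d$ or larger.
- Our lower bound uses the size of the polynomial as well as its sign. It does not cover ratios of polynomials or polynomial threshold tests.

## References

1. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
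2. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
3. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. V. Braverman, R. Krauthgamer, L. F. Yang. Universal streaming of subset norms. arXiv:1812.00241.
5. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
6. R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
7. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
8. E. Giné, J. Zinn. A remark on convergence in distribution of U-statistics. *Ann. Probab.*, 1994.
9. D. Gosset, J. Smolin. A compressed classical description of quantum states. *TQC*, 2019.
10. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
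11. R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
12. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
13. D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
14. P. Kaski, H. Mannila, A. Matakos. A multilinear Johnson–Lindenstrauss transform. *SOSA*, 2025.
15. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
16. P. Li. Estimators and tail bounds for dimension reduction in $\ell_\alpha$ $(0<\alpha\le2)$ using stable random projections. *SODA*, 2008.
17. P. Li, T. Hastie. A unified near-optimal estimator for dimension reduction in $\ell_\alpha$ $(0<\alpha\le2)$ using stable random projections. *NIPS*, 2007.
18. S. Moretti, P. Pellizzoni, F. Silvestri. Dimensionality reduction on complex vector spaces for Euclidean distance with dynamic weights. *ICML*, 2025. arXiv:2212.06605.
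19. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
20. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
21. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix: Missing proofs

**Lemma 2.2.** Polynomials of degree at most $q$ form a space of dimension $V=\binom{k+q}q\le(k+1)^q$. The sets $\{f>0\}$ therefore have VC dimension at most $V$ [6]. On any $d'$ points, the normalized Rademacher average of such a class is $O(\sqrt{V/d'})$ [22, Section 8.3]. The expectation in the lemma is at most the sum of two such averages, one for each member of the pairs. ∎

**Lemma 2.3.** Bonami's inequality gives $\mathbb EG^4\le9^r(\mathbb EG^2)^2$ [20, Chapter 9]. The Paley–Zygmund inequality for $G^2$ then gives probability at least $\frac9{16}9^{-r}$. ∎

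**Lemma 2.4.** Put $v=u^{1/\alpha}$. Then
$$(1-e^{-1})\Pr[S\ge v]\le\mathbb E[1-e^{-S/v}]\le1/u,\qquad\Pr[S\le v]\le e\,\mathbb Ee^{-S/v}=e^{1-1/u}.$$
The second bound with $u=1/2$ gives $\mathbb EZ^\beta\ge(1-e^{-1})/2>1/4$. The first gives $\mathbb EZ^\beta\le1+\int_1^\infty2u^{-1/\beta}\,du\le2/(1-\beta)$. ∎

**Lemma 2.5.** Averaging over the signs gives $\mathbb E\hat u_i=u_i$ and $\mathbb E\hat u_i^2=u_i^2+\sum_{j\ne i}u_j^2/k$. For $i\ne j$, only two terms of $\hat u_i\hat u_j$ survive this averaging: $u_iu_j$ and $u_iu_j\mathbb 1[H(i)=H(j)]$. ∎
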